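# Reusing a Transport Map: The Minimax Trade-off between Density Evaluations and Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A transport-map sampler spends $K$ evaluations of an unnormalized density on constructing a map, and then pushes $M$ independent source points through it. We determine how close the joint law of the outputs can be, in total variation, to that of $M$ independent target samples. The law includes the randomness of the construction. For densities on $[0,1]^n$ whose square roots lie in a ball of $C^s$, we find the minimax error up to constants for all large $K$ and all $M\ge2$, except for a logarithmic gap at $s=n/4$. If $s>n/4$, one randomized map supplies order $K^{2s/n+1/2}$ samples at a fixed small error, which is order $\sqrt K$ times as many as the best deterministic construction. If $s<n/4$, the optimal order is $K^{n/(2n-4s)}$, smaller than the number of evaluations spent. The upper bounds are attained by a gradient-free construction of a piecewise-hyperellipsoidal reflector. The lower bounds hold for every kind of map, even when derivatives are available. For nearly Gaussian, strongly log-concave targets in dimension $n\ge2\log_2K$, the minimax number of samples lies between orders $\sqrt K$ and $\sqrt K\log^2K$.

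## 1 Introduction

In Bayesian inverse problems, each evaluation of the target density may require solving a partial differential equation. This makes transport-map samplers attractive. They evaluate the density only while a map is being constructed, and afterwards turn independent source points into approximate target samples. Measure transport [11], normalizing flows [18] and maps derived from density surrogates [8, 22] all work in this way.

Sun and Zheng [21] proposed Geometric Optics Approximation Sampling (GOAS), in which the map is induced by a reflector and no gradients are needed. In their comparison with Markov chain methods [21, Appendix A.2], the cost of the chains grows with the effective sample size, while GOAS pays its main cost once. Their error estimate concerns the push-forward measure in maximum mean discrepancy. It does not say how long the outputs continue to behave like independent target samples. Since all outputs inherit the error of the same map, this cannot go on forever. We ask: *how many samples can a map built from $K$ evaluations supply?*

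The closest earlier results concern the law of one sample. Westermann and Zech [22] construct maps with Hellinger error $K^{-s/n}$, up to logarithms, when the square root of the density has smoothness $s$. By tensorization, this justifies about $K^{2s/n}$ samples. For smooth log-densities, Holzmüller and Bach [15] show that $K^{-s/n}$ is the optimal total variation error with deterministic evaluation points. They also show that random points make the error of a single sample superexponentially small. Query lower bounds for one log-concave sample are given in [6], and lower bounds for maps learned from data in [4]. The cost of many samples was studied by Devroye [9] and by Achddou et al. [1], but their samplers keep evaluating the density while they run.

We answer the question by finding the minimax total variation error of the whole batch. With $\sigma=s/n$, it is governed by

$$
\mathcal E_\sigma(K,M):=\frac1K\sup_{J\ge K}J^{-2\sigma}\min\{M^2,M\sqrt J\}=
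\begin{cases}
M^2K^{-1-2\sigma},& M^2\le K,\\
MK^{-1/2-2\sigma},& M^2\ge K,\ \sigma\ge1/4,\\
M^{2-4\sigma}K^{-1},& M^2\ge K,\ \sigma\le1/4.
\end{cases}\tag{1.1}
$$

Our contributions are the following.

- For densities on the cube with square roots in a ball of $C^s$, the minimax error has order $\min\{1,\mathcal E_\sigma(K,M)\}$ for large $K$ and $M\ge2$, up to a logarithmic factor at $s=n/4$. The densities may vanish and need not be normalized. In particular, the number of samples per evaluation can tend to infinity if and only if $s>n/4$.

- For $s>n/4$, a single randomized reflector attains this order for all $M\ge2$ at once. It supplies order $K^{2s/n+1/2}$ samples, against $K^{2s/n}$ for deterministic constructions. For integer mixed smoothness $s$, the optimal exponent is $2s+1/2$ in every fixed dimension.

- We prove a stability inequality for mixtures of product measures, valid for arbitrarily small errors. It gives lower bounds for every map architecture and training procedure, including those that query derivatives.

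- In dimension $n\ge2\log_2K$, even nearly Gaussian targets limit every construction to $O(\sqrt K\log^2K)$ samples in the worst case. A reflector whose foci are exact target samples is optimal there up to the logarithmic factor.

Several tools come from earlier work. The construction uses multilevel Monte Carlo [14], randomized debiasing [19] and squared surrogates [8, 22]. Its analysis uses Ingster's second-moment method [16], and a related square-root gain occurs in sample amplification [2]. The lower bounds use Bakhvalov's random bumps [3], the collision statistic [13], the mixing step in Goldreich's reduction to uniformity testing [12], and a classical monotonicity property of multinomial laws [7, 20].

Section 2 sets up the problem and states the stability inequality. Section 3 describes the construction, Section 4 states the main theorems, and Section 5 discusses their scope. All proofs are in Appendix A.

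## 2 Reusable transport maps

### 2.1 Source and target measures

Let $\varGamma$ be a closed cap in the open upper hemisphere of $S^n$, and let $\mu_\varGamma$ be a probability measure on $\varGamma$ with a density. We identify $\mathbb R^n$ with a plane $P=\{z_{n+1}=h\}$, where $h<0$. A nonnegative integrable function $f$ on $\Omega\subset P$ with positive integral defines the target $\pi_f=f\,dz/\int f$.

For $\Omega=[0,1]^n$, a normed function space $X$ and a fixed $L>1$, put

$$
\mathcal F(X):=\{f=g^2:\ g\ge0,\ 0<\|g\|_X\le L\|g\|_2\}.
$$

We use two spaces.

- For $s>0$, put $r=\lceil s\rceil-1$. The $C^s$ norm is the maximum of the supremum norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder seminorms of those of order $r$.
- For an integer $s\ge1$, the $C^s_{\rm mix}$ norm is $\max_{\alpha\in\{0,\dots,s\}^n}\|\partial^\alpha g\|_\infty$, these derivatives being continuous.

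For $\Omega=\mathbb R^n$, let $\gamma_n$ be the standard Gaussian density and fix $0<\theta\le1/2$. Put

$$
\mathcal G_n:=\{e^{-\Phi}\gamma_n:\ \Phi\in C^2,\ |\Phi|\le\theta,\ |\nabla\Phi|\le\theta,\ \|\nabla^2\Phi\|_{\rm op}\le\theta\}.
$$

These targets are strongly log-concave, with condition number at most $(1+\theta)/(1-\theta)$.

### 2.2 Reflection maps

For $z_i\in P$ and $a_i>|z_i|$, the hyperellipsoid $|y|+|y-z_i|=a_i$ in $\mathbb R^{n+1}$ has polar radius

$$
\rho_i(x)=\frac{a_i^2-|z_i|^2}{2(a_i-x\cdot z_i)}.
$$

As in [17, 21], a piecewise-hyperellipsoidal reflector is the radial graph of $\min_i\rho_i$ over $\varGamma$. Its reflection map $T$ sends $x$ to the focus $z_i$ whose index attains the minimum. We write $d_{\rm TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

**Proposition 2.1 (Reflector realization).**

(i) Every finitely supported probability measure on $P$ equals $T_\sharp\mu_\varGamma$ for such a reflector.

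(ii) If $Q_N$ is the empirical measure of $N$ independent points with law $Q$, then $d_{\rm TV}(\mathbb E\,Q_N^{\otimes M},Q^{\otimes M})\le M^2/(2N)$.

Both statements are classical [17, 10]. Together they show that restricting to reflectors costs no additional evaluations.

### 2.3 Batch error and capacity

**Definition 2.2.** A *construction with budget $K$* is a possibly randomized, adaptive algorithm that evaluates $f$ at no more than $K$ points and returns a map $T:\varGamma\to\Omega$. We require $Q=T_\sharp\mu_\varGamma$ to be a measurable random measure.

If $X_1,\dots,X_M$ are fresh independent source points, then $(T(X_1),\dots,T(X_M))$ has law $\mathbb E\,Q^{\otimes M}$, the average of the product measures $Q^{\otimes M}$. The *minimax batch error* and the *capacity* of a class $\mathcal F$ are

$$
\operatorname{err}(K,M):=\inf_{\text{constructions}}\ \sup_{f\in\mathcal F}d_{\rm TV}\big(\mathbb E\,Q^{\otimes M},\pi_f^{\otimes M}\big),
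$$

$$
M_\varepsilon(K):=\sup\{M:\operatorname{err}(K,M)\le\varepsilon\}.
$$

A batch error of $\varepsilon$ means that every event determined by the outputs has the same probability, up to $\varepsilon$, as under independent target sampling. The error is nondecreasing in $M$. It depends on the map only through $Q$, so the choice of source plays no role in the lower bounds.

### 2.4 Stability

A mixture of product measures can be close to $\pi^{\otimes M}$ although its components are far from it. The next theorem limits this effect.

**Theorem 2.3 (Stability of mixtures).** Let $\pi$ be a probability measure and $Q$ a random probability measure on the same space. Let $A_1,\dots,A_J$, with $J\ge2$, be a measurable partition such that $\pi(A_i)\le2/J$. For every $M\ge2$,

$$
d_{\rm TV}\big(\mathbb E\,Q^{\otimes M},\pi^{\otimes M}\big)\ge c\,\mathbb E\min\Big\{1,\ \min\{M^2,M\sqrt J\}\sum_{i=1}^J\big(Q(A_i)-\pi(A_i)\big)^2\Big\},
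$$

where $c>0$ is an absolute constant.

## 3 A randomized implementation

We construct a nonnegative random measure whose mean is exactly $f\,dz$ and whose error consists of many independent local pieces. Here and in the corresponding proofs, constants may depend on $X$, $\sigma$ and $L$, and $K$ is sufficiently large.

### 3.1 Multilevel expansion

The construction needs only the following property of $X$.

**(H$_\sigma$)** There are a constant $A\ge2$ and disjoint finite index sets $\Lambda_j$, $j\ge0$, whose cardinalities $D_j$ satisfy $2D_j\le D_{j+1}\le AD_j$. Each $\nu\in\Lambda_j$ carries a function $B_\nu\ge0$ and a linear functional $c_\nu$ involving at most $A$ point values. They satisfy

$$
\sum_{\nu\in\Lambda_j}B_\nu=1,\qquad\int B_\nu=\frac1{D_j},
$$

and, for every $g\in X$,

$$
g=\sum_{j\ge0}\sum_{\nu\in\Lambda_j}c_\nu(g)B_\nu,\qquad|c_\nu(g)|\le A\|g\|_XD_j^{-\sigma}.
$$

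**Lemma 3.1.** The space $C^s$ satisfies (H$_\sigma$) with $\sigma=s/n$. The space $C^s_{\rm mix}$ satisfies it for every $0<\sigma<s$.

### 3.2 Unbiased approximation of the target measure

Let $f=g^2\in\mathcal F(X)$. Let $k$ be the largest index with $5AD_k\le K$, and put $q=D_k$. Thus $q\asymp K$. At most $2Aq$ evaluations determine

$$
g_*:=\sum_{j\le k}\sum_{\nu\in\Lambda_j}c_\nu(g)B_\nu.
$$

For large $K$ we have $\|g-g_*\|_\infty\le\|g\|_2/2$. After dividing $g$ by the known number $\|g_*\|_2$, we may therefore assume $\|g_*\|_2=1$ and $\|g\|_X\le2L$. Put

$$
\tau_j=2ALD_j^{-\sigma},\qquad\tau=\sum_{j>k}\tau_j\le Cq^{-\sigma},\qquad G=\{g_*\ge4\tau\}.
$$

For $j>k$ and $\nu\in\Lambda_j$, define

$$
u_\nu=\tau_j+c_\nu(g)\in[0,2\tau_j],\qquad m_\nu=2g_*\mathbf 1_GB_\nu.
$$

Define also a background and a remainder by

$$
b=g_*(g_*-2\tau)\mathbf 1_G,\qquad f_{\rm rem}=f-g_*(2g-g_*)\mathbf 1_G.
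$$

The functions $b$ and $m_\nu$ are now known. A coefficient $u_\nu$ costs at most $A$ evaluations, and a value of $f_{\rm rem}$ costs one.

Put $w_j=D_j^{-2\sigma}\min\{M^2,M\sqrt{D_j}\}$. We divide the remaining budget among the levels $j>k$ with the weights

$$
\alpha_j=\begin{cases}(2^\eta-1)(q/D_j)^\eta,\quad\eta=\dfrac{(\sigma-1/4)^2}{2\sigma},&\sigma>1/4,\\[2mm]
w_j^{1/3}\Big/\sum_{i>k}w_i^{1/3},&\sigma\le1/4.\end{cases}\tag{3.1}
$$

In both cases $\sum_{j>k}\alpha_j\le1$. Let $\zeta_\nu$ be Bernoulli with mean $p_j=q\alpha_j/D_j$, and let $Y_1,\dots,Y_q$ be uniform on $\Omega$, all independent. Set $W_\nu=\zeta_\nu u_\nu/p_j$ and

$$
\widehat\mu:=\Big(b+\sum_{j>k}\sum_{\nu\in\Lambda_j}W_\nu m_\nu\Big)dz+\frac1q\sum_{i=1}^qf_{\rm rem}(Y_i)\,\delta_{Y_i}.\tag{3.2}
$$

Only the coefficients with $\zeta_\nu=1$ have to be computed. Their expected number is at most $q$.

**Lemma 3.2.** The measure $\widehat\mu$ is nonnegative and $\mathbb E\widehat\mu=f\,dz$. Moreover,

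$$
b\ge\tfrac12g_*^2\mathbf 1_G,\qquad\int b\ge\tfrac14,\qquad\int m_\nu\le\frac C{D_j},\qquad0\le f_{\rm rem}\le25\tau^2.
$$

### 3.3 The reflector

**Algorithm 1.**

1. Compute $g_*$, normalize, and draw the $\zeta_\nu$ and $Y_i$.
2. If more than $2q$ of the $\zeta_\nu$ equal one, let $Q$ be uniform on $\Omega$. Otherwise compute (3.2) and put $Q=\widehat\mu/\widehat\mu(\Omega)$.
3. Draw $N=\lceil K^{1+4\sigma}\rceil$ independent points from $Q$. Return the reflector that Proposition 2.1 associates with their empirical measure.

The algorithm uses at most $2Aq+2Aq+q\le K$ evaluations. Step 3 uses none.

## 4 Error analysis

Put $\ell=\log(e+M^2/K)$ if $\sigma=1/4$, and $\ell=1$ otherwise.

**Theorem 4.1 (Error of the reflector).** Suppose that $X$ satisfies (H$_\sigma$) for some $\sigma>0$. There are $C$ and $K_0$ such that, for all $K\ge K_0$, $M\ge2$ and $f\in\mathcal F(X)$, the batch error of Algorithm 1 is at most $C\ell^{5/2}\mathcal E_\sigma(K,M)$. If $\sigma>1/4$, the algorithm does not depend on $M$.

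The main result is that no construction does better on Hölder classes, apart from the factor $\ell^{5/2}$.

**Theorem 4.2 (Minimax batch error).** Let $n\ge1$, $s>0$, $L>1$ and $\sigma=s/n$. There are positive $c,C,K_0$, depending only on $n,s,L$, such that the class $\mathcal F(C^s)$ satisfies

$$
c\min\{1,\mathcal E_\sigma(K,M)\}\le\operatorname{err}(K,M)\le C\min\{1,\ell^{5/2}\mathcal E_\sigma(K,M)\}
$$

for all $K\ge K_0$ and $M\ge2$. The lower bound remains valid if each evaluation also returns all existing derivatives of $f$ at the query point.

**Corollary 4.3 (Capacity).** Fix $n,s,L$ and a sufficiently small $\varepsilon>0$, and let $K\to\infty$.

(a) For $\mathcal F(C^s)$,

$$
M_\varepsilon(K)\asymp\begin{cases}K^{2s/n+1/2},&s>n/4,\\K^{n/(2n-4s)},&s<n/4.\end{cases}
$$

For $s=n/4$ we have $cK/\log^{5/2}K\le M_\varepsilon(K)\le CK$.

(b) If only deterministic constructions are allowed, the capacity of $\mathcal F(C^s)$ has order $K^{2s/n}$.

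(c) For $\mathcal F(C^s_{\rm mix})$ with an integer $s\ge1$, we have $M_\varepsilon(K)=K^{2s+1/2+o(1)}$.

In high dimension, the capacity falls to about $\sqrt K$.

**Theorem 4.4 (High-dimensional targets).** There are positive $c$ and $K_0$, depending only on $\theta$, such that the class $\mathcal G_n$ satisfies

$$
c\min\Big\{1,\frac{M^2}{K\log^4K}\Big\}\le\operatorname{err}(K,M)\le\frac{3M^2}K
$$

whenever $K\ge K_0$, $M\ge2$ and $n\ge2\log_2K$. The lower bound allows derivative queries. The upper bound is attained by a reflector whose foci are at most $K$ exact target samples.

Rejection sampling produces $M$ exact samples from these targets with at most $3M$ evaluations on average. On this class, insisting on a reusable map therefore nearly squares the cost.

## 5 Discussion and conclusions

### 5.1 Discussion

The gain in Corollary 4.3 has a simple explanation. A map built from $K$ evaluations has errors of size $K^{-\sigma}$ on about $K$ cells. If their signs are fixed, a linear statistic detects them after $K^{2\sigma}$ samples. If they are independent and centered, they show up only as extra variance in the cell counts. This shifts a chi-square statistic by $MK^{-2\sigma}$, against fluctuations of size $\sqrt K$. Centering the errors on all finer scales adds further variance, which dominates when $\sigma<1/4$.

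The guarantee includes the randomness of the construction, as a guarantee for a Markov chain includes that of the chain. It does not hold conditionally on the realized map. Here $M$ counts all samples ever drawn from that map.

We count only density evaluations, and we assume that $s$ and $L$ are known. The measure $Q$ is described by $O(K)$ coefficients and locations, but the reflector in Step 3 can have polynomially more facets. The upper bounds concern the unsmoothed reflector, while the lower bounds also cover the softmin map of [21]. The logarithmic gaps at $s=n/4$ and in Theorem 4.4 remain open.

### 5.2 Conclusions

On Hölder classes, a reusable map can supply many more samples than the evaluations spent on it exactly when $s>n/4$. In that range, unbiased randomization multiplies the capacity by order $\sqrt K$. Neither derivatives nor a richer family of maps improves on the order attained by gradient-free reflectors.

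## Appendix A. Proof details

### A.1 Proofs for Section 2

#### Proof of Proposition 2.1

(i) We follow [17]. Let the distinct foci $z_1,\dots,z_N$ have positive weights $v_1,\dots,v_N$. Let $V_i(a)$ be the source mass sent to $z_i$.

The functions $1/\rho_i$ are distinct affine functions of $x$, so ties have measure zero and each $V_i$ is continuous. The radius $\rho_i$ increases with $a_i$. Uniformly on $\varGamma$, it tends to infinity as $a_i\to\infty$. It also tends uniformly to zero as $a_i\downarrow|z_i|$, because $z_i/|z_i|\notin\varGamma$.

Fix $a_1$ and consider the parameters with $V_i\le v_i$ for all $i\ge2$. This set contains all sufficiently large $a_2,\dots,a_N$. On it $V_1\ge v_1>0$, so every $a_i$ stays away from $|z_i|$. Hence $\sum_{i\ge2}a_i$ attains its minimum on the set.

If $V_i<v_i$ at a minimizer for some $i\ge2$, a small decrease of $a_i$ preserves all the constraints. This contradicts minimality. Thus $V_i=v_i$ for $i\ge2$, and then also for $i=1$.

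(ii) Drawing from $Q_N$ amounts to choosing a uniform index. With probability at least $1-M^2/(2N)$, the $M$ indices are distinct. Conditionally on this event, the chosen points have law $Q^{\otimes M}$. ∎

#### Proof of Theorem 2.3

Let $u$ be the uniform probability vector on $\{1,\dots,J\}$, and put $\omega=1+M/\sqrt J$. We first find a function $F$ of $M$ labels, with $|F|\le1$, such that every probability vector $p$ satisfies

$$
\mathbb E_pF-\mathbb E_uF\ge c\min\{1,M^2|p-u|^2/\omega\}.\tag{A.1}
$$

Under $\mathbb E_p$, the labels $I_1,\dots,I_M$ are independent with law $p$. Let $Z$ be the number of pairs $\{r,r'\}$, $r\ne r'$, with $I_r=I_{r'}$. Write $v=p-u$, $d=|v|$ and $x=M^2d^2$.

*Step 1: monotonicity.* We claim that $t\mapsto\mathbb E_{u+tv}\phi(Z)$ is nondecreasing on $[0,1]$ for every nondecreasing $\phi$.

Regard $\Psi(p)=\mathbb E_p\phi(Z)$ as a homogeneous polynomial in $p$. Then $\partial_i\Psi=M\,\mathbb E_p\phi(Z'+N_i)$, where $Z'$ counts the collisions and $N_i$ the occurrences of $i$ among $M-1$ draws.

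Suppose $p_i\ge p_l$. Pair each outcome with the one obtained by exchanging the labels $i$ and $l$. This preserves $Z'$ and exchanges $N_i$ and $N_l$. The member of the pair with $N_i\ge N_l$ is at least as probable as the other. Hence $\partial_i\Psi\ge\partial_l\Psi$. Since $\sum_iv_i=0$,

$$
\frac d{dt}\Psi(u+tv)=\frac1{2J}\sum_{i,l}(v_i-v_l)(\partial_i\Psi-\partial_l\Psi)(u+tv)\ge0.
$$

*Step 2: moments.* Put $a=1/J$, and let $H$ be the orthogonal projection with entries $H_{il}=\mathbf 1_{i=l}-a$. Then

$$
U:=Z-a\binom M2=\sum_{r<r'}H_{I_rI_{r'}}.
$$

Since $Hp=v$, we have $\mathbb E_pU=\binom M2d^2\ge x/4$ and $\mathbb E_uU=0$. We claim that

$$
\mathbb E_pU^3-\mathbb E_uU^3\le C_1x\omega^2\qquad\text{if }x\le\omega.\tag{A.2}
$$

Expand $U^3$ and classify its terms by the multigraph formed by the three pairs. A type with $r$ vertices occurs at most $CM^r$ times. Put $\lambda=a+d$, so that $p_i\le\lambda$. We use $\sum_ip_iv_i=d^2$ and the entrywise identity $H_{il}^2=(1-2a)H_{il}+a(1-a)$. The difference $\mathbb E_p-\mathbb E_u$ for one term is as follows.

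| Multigraph | Vertices | Difference | Upper bound |
|---|---|---|---|
| Three disjoint edges | 6 | $d^6$ | $d^6$ |
| Two-edge path and disjoint edge | 5 | $d^2\sum p_iv_i^2$ | $\lambda d^4$ |
| Double edge and disjoint edge | 4 | $d^2\big((1-2a)d^2+a(1-a)\big)$ | $d^2(d^2+a)$ |
| Three-edge star | 4 | $\sum p_iv_i^3$ | $\lambda d^3$ |
| Three-edge path | 4 | $\sum p_iv_iH_{il}p_lv_l$ | $\lambda^2d^2$ |
| Double edge and adjacent edge | 3 | $(1-2a)\sum p_iv_i^2+a(1-a)d^2$ | $2\lambda d^2$ |
| Triangle | 3 | $3a\operatorname{tr}W^2+\operatorname{tr}W^3$ | $3\lambda d^2$ |
| Triple edge | 2 | $\big((1-a)^3+a^3\big)d^2$ | $d^2$ |

In the triangle row, $W=H\operatorname{diag}(v)H$. The expectation of that term is $\operatorname{tr}[(aH+W)^3]$, and we used $\operatorname{tr}W=0$ and $\operatorname{tr}W^2\le d^2$.

If $x\le\omega$, then $M\lambda=M/J+\sqrt x\le2\omega$. Also $M^2a\le\omega^2$. Each row therefore contributes at most $Cx\omega^2$, which proves (A.2).

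*Step 3: truncation.* Let $\phi(y)=\max\{-1,\min\{y,1\}\}$. Put $F=\phi(U/(R\omega))$ with $R=\sqrt{3C_1}$. The function $\phi(y)-y+y^3/3$ is nondecreasing. For $x\le\omega$, Steps 1 and 2 therefore give

$$
\mathbb E_pF-\mathbb E_uF\ge\frac x{4R\omega}-\frac{C_1x}{3R^3\omega}\ge\frac x{8R\omega}.
$$

If $x>\omega$, move $p$ towards $u$ until $x=\omega$. By Step 1, this does not increase $\mathbb E_pF$. Thus (A.1) holds.

*Step 4: reduction to uniform labels.* Let $\bar\pi$ and $\bar Q$ be the vectors of masses of the sets $A_i$. By assumption, $2u-\bar\pi$ is a probability vector. Give a point of $A_i$ the label $i$ with probability $1/2$, and otherwise an independent label with law $2u-\bar\pi$.

This Markov kernel sends $\pi$ to $u$, and $Q$ to $u+(\bar Q-\bar\pi)/2$. Apply it independently to the $M$ points, use (A.1) conditionally on $Q$, and average. The resulting difference of expectations of $F$ is at most $2d_{\rm TV}(\mathbb E\,Q^{\otimes M},\pi^{\otimes M})$. Since $M^2/\omega\ge\frac12\min\{M^2,M\sqrt J\}$, the theorem follows. ∎

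### A.2 Proofs for Section 3

#### Proof of Lemma 3.1

Put $r=\lceil s\rceil$. Partition $\Omega$ into dyadic cubes of side $2^{-j}$. Let $I_j$ be tensor Lagrange interpolation of degree $r$ in each variable at equispaced nodes on each cube, and put $I_{-1}=0$. Taylor's theorem and polynomial reproduction give

$$
\|g-I_jg\|_\infty\le C2^{-js}\|g\|_{C^s}.
$$

On each cube of level $j$, the polynomial $(I_j-I_{j-1})g$ depends on at most $2(r+1)^n$ values of $g$. Expand it in the tensor Bernstein basis of that cube, extended by zero. These functions are nonnegative, sum to one on the cube, and have equal integrals. By equivalence of norms in a fixed dimension, the coefficients are at most $C2^{-js}\|g\|_{C^s}$ in absolute value. This proves (H$_{s/n}$) with $D_j=(r+1)^n2^{jn}$.

For $C^s_{\rm mix}$ we use the sparse-grid decomposition [5]. With the univariate operators $I_i$,

$$
g=\sum_{\mathbf i\in\mathbb N_0^n}\ \bigotimes_{l=1}^n(I_{i_l}-I_{i_l-1})\,g.
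$$

Apply the univariate estimate in each variable in turn. A term with $i_1+\dots+i_n=j$ then has supremum norm at most $C2^{-js}\|g\|_{C^s_{\rm mix}}$. It is polynomial on each of $2^j$ congruent boxes, and on each box it depends on boundedly many values of $g$.

There are $N_j=\binom{j+n-1}{n-1}$ such terms. Let level $j$ consist of all their Bernstein functions, each divided by $N_j$. Then $D_j=(r+1)^n2^jN_j$ and $2\le D_{j+1}/D_j\le2n$. The coefficients are bounded by $CN_j2^{-js}\|g\|_{C^s_{\rm mix}}$. Since $N_j$ grows polynomially, (H$_\sigma$) holds for every $\sigma<s$. ∎

#### Proof of Lemma 3.2

By (H$_\sigma$), $|g-g_*|\le\tau$ and $|g_*|\le\sum_j\tau_j\le C$. The second bound gives $\int m_\nu\le C/D_j$.

On $G$ we have $g_*-2\tau\ge g_*/2$ and $f_{\rm rem}=(g-g_*)^2$. Outside $G$ we have $-\tau\le g_*<4\tau$ and $f_{\rm rem}=g^2\le25\tau^2$. Once $\tau\le1/8$, it follows that $\int b\ge\frac12(1-16\tau^2)\ge\frac14$. Every term of (3.2) is nonnegative.

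Finally, $\sum_{j>k}\sum_\nu u_\nu B_\nu=\tau+g-g_*$. Hence

$$
b+\sum_{j>k}\sum_{\nu\in\Lambda_j}u_\nu m_\nu=g_*(2g-g_*)\mathbf 1_G=f-f_{\rm rem}.\tag{A.3}
$$

Since $\mathbb EW_\nu=u_\nu$, this proves $\mathbb E\widehat\mu=f\,dz$. ∎

### A.3 Proofs for Section 4

For a nonzero finite measure $\mu$, write $\Pi(\mu)=(\mu/\mu(\Omega))^{\otimes M}$. Let $\|\cdot\|$ denote the total variation norm of a signed measure.

**Lemma A.1.** Let $\mu_0$ be a finite measure of mass at least $1/4$. Let $\eta_1,\eta_2,\dots$ be independent nonnegative random measures with $\sum_i\mathbb E\|\eta_i\|<\infty$. Then

$$
d_{\rm TV}\Big(\mathbb E\,\Pi\big(\mu_0+\textstyle\sum_i\eta_i\big),\ \Pi\big(\mu_0+\sum_i\mathbb E\eta_i\big)\Big)\le32M^2\displaystyle\sum_i\mathbb E\|\eta_i-\mathbb E\eta_i\|^2.
$$

*Proof.* Consider a segment $\mu_t=\mu+t\chi$, $0\le t\le1$, of nonnegative measures of mass at least $1/4$. Its normalization $\nu_t$ satisfies

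$$
\nu_t'=\frac{\chi-\chi(\Omega)\nu_t}{\mu_t(\Omega)},\qquad\nu_t''=-\frac{2\chi(\Omega)}{\mu_t(\Omega)}\,\nu_t'.
$$

Thus $\|\nu_t'\|\le8\|\chi\|$ and $\|\nu_t''\|\le64\|\chi\|^2$. The product rule gives $\|(\nu_t^{\otimes M})''\|\le64M^2\|\chi\|^2$.

Condition on all summands except $\eta_i$, and apply Taylor's formula around $\mathbb E\eta_i$ with $\chi=\eta_i-\mathbb E\eta_i$. On any measurable set, the first-order term is the integral of a fixed bounded function against $\chi$, so its mean is zero. Replacing $\eta_i$ by its mean therefore costs at most $32M^2\mathbb E\|\chi\|^2$.

Make these replacements one at a time. We may pass to the limit because $\Pi$ is Lipschitz on measures of mass at least $1/4$ and the expected mass of the tail tends to zero. ∎

Let $\mathcal P(\lambda)$ be the law of the Poisson process with integrable intensity $\lambda$.

**Lemma A.2.** Let $V$ be a bounded centered random variable. Let $\lambda,m\ge0$ be integrable, with $\lambda+Vm\ge0$ and $I:=\int m^2/\lambda<\infty$, where $0/0=0$. Then

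$$
\chi^2\big(\mathbb E\,\mathcal P(\lambda+Vm)\,\big\|\,\mathcal P(\lambda)\big)\le\tfrac12\big(I\,\mathbb EV^2\big)^2\exp\big(I\|V\|_\infty^2\big).
$$

*Proof.* The density of $\mathcal P(\lambda+vm)$ with respect to $\mathcal P(\lambda)$ is

$$
L_v=e^{-v\int m}\prod_z\Big(1+v\frac{m(z)}{\lambda(z)}\Big),
$$

where the product runs over the points of the process. The Poisson product formula gives $\int L_vL_{v'}\,d\mathcal P(\lambda)=e^{Ivv'}$. The divergence therefore equals $\mathbb Ee^{IVV'}-1$, where $V'$ is an independent copy of $V$. Now use $\mathbb EVV'=0$ and $e^y-1-y\le\frac12y^2e^{|y|}$. ∎

#### Proof of Theorem 4.1

Put $E=\mathcal E_\sigma(q,M)$. Since $q\asymp K$, we have $E\asymp\mathcal E_\sigma(K,M)$. We may assume $\ell^{5/2}E\le1$, as otherwise the claim is trivial. Then

$$
q^{-1-2\sigma}\le E,\qquad M^2q^{-1-4\sigma}\le E.\tag{A.4}
$$

The first inequality follows from (1.1), as does the second when $M^2\le q$. For $M^2>q$, the left side of the second is $(Mq^{-1/2-2\sigma})^2\le E^2\le E$.

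By Chernoff's bound, more than $2q$ coefficients are selected with probability at most $e^{-q/3}$. By Proposition 2.1, Step 3 of the algorithm adds an error of at most $M^2/(2N)$. Both terms are $O(E)$ by (A.4). It remains to compare $\mathbb E\,\Pi(\widehat\mu)$ with $\pi_f^{\otimes M}$.

Call a level $j>k$ *coarse* if $D_j\le M^2$, and *fine* otherwise.

*Step 1: fine levels and atoms.* We have $\operatorname{Var}W_\nu\le4\tau_j^2/p_j$. Lemma 3.2 gives

$$
\sum_{\nu\in\Lambda_j}\operatorname{Var}(W_\nu)\Big(\int m_\nu\Big)^2\le\frac{CD_j^{-2\sigma}}{q\alpha_j}.
$$

Each of the $q$ atomic summands in (3.2) has mass at most $25\tau^2/q$. Apply Lemma A.1 conditionally on the coarse variables, with $\mu_0$ consisting of the background and the coarse terms. Replacing the fine and atomic terms by their means costs at most

$$
\frac Cq\sum_{j\text{ fine}}\frac{w_j}{\alpha_j}+CM^2q^{-1-4\sigma}.\tag{A.5}
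$$

After the replacement, the random measure has density

$$
\widetilde f=f+\sum_{j\text{ coarse}}\sum_{\nu\in\Lambda_j}(W_\nu-u_\nu)m_\nu\ \ge\ b.
$$

*Step 2: coarse levels.* If there are none, then $\widetilde f=f$ and this step is unnecessary. Otherwise $M^2>q$. Put $t=8M$.

From a point configuration with at least $M$ points, select $M$ distinct points uniformly at random, in random order. If there are fewer points, return a fixed vector. Given their number, the points of a Poisson process are independent and distributed according to its normalized intensity. Both $t\widetilde f$ and $tf$ have mass at least $2M$, so there are too few points with probability at most $e^{-M/4}$. Therefore

$$
d_{\rm TV}\big(\mathbb E\,\Pi(\widetilde f\,dz),\pi_f^{\otimes M}\big)\le d_{\rm TV}\big(\mathbb E\,\mathcal P(t\widetilde f),\mathcal P(tf)\big)+2e^{-\sqrt q/4}.
$$

The last term is $O(E)$ by (A.4).

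Assign to each coarse index its own share of the background, by setting

$$
\lambda_\nu=t(\alpha_jbB_\nu+u_\nu m_\nu),\qquad V_\nu=W_\nu-u_\nu.
$$

Then $\lambda_\nu+tV_\nu m_\nu\ge0$. By (A.3) and $\sum_j\alpha_j\le1$, the deterministic function $tf-\sum_\nu\lambda_\nu$ is also nonnegative.

Thus $\mathbb E\,\mathcal P(t\widetilde f)$ is the law of a superposition of independent processes. One is Poisson with intensity $tf-\sum_\nu\lambda_\nu$, and the others have laws $\mathbb E\,\mathcal P(\lambda_\nu+tV_\nu m_\nu)$. Setting every $V_\nu$ to zero gives $\mathcal P(tf)$.

By Lemma 3.2,

$$
I_\nu:=\int\frac{t^2m_\nu^2}{\lambda_\nu}\le\frac{8t}{\alpha_jD_j}.
$$

Since $\mathbb EV_\nu^2\le4\tau_j^2/p_j$ and $|V_\nu|\le2\tau_j/p_j$, we obtain

$$
I_\nu\,\mathbb EV_\nu^2\le\frac{CMD_j^{-2\sigma}}{q\alpha_j^2},\qquad I_\nu\|V_\nu\|_\infty^2\le C\Theta,
$$

where

$$
\Theta:=\max_{j\text{ coarse}}\frac{MD_j^{1-2\sigma}}{q^2\alpha_j^3}.
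$$

Relative entropy is at most the $\chi^2$ divergence, adds over independent components, and does not increase under superposition. Lemma A.2 and Pinsker's inequality therefore give

$$
d_{\rm TV}\big(\mathbb E\,\mathcal P(t\widetilde f),\mathcal P(tf)\big)\le\frac{Ce^{C\Theta}}q\Big(\sum_{j\text{ coarse}}\frac{w_j^2}{\alpha_j^4}\Big)^{1/2}.\tag{A.6}
$$

*Step 3: summation for $\sigma>1/4$.* Here $w_j\le qE\,(q/D_j)^{2\sigma-1/2}$, and (3.1) gives $2\eta<2\sigma-1/2$. Summing geometric series shows that (A.5) is $O(E)$ and (A.6) is $O(e^{C\Theta}E)$.

If coarse levels exist, $E\le1$ means $M\le q^{2\sigma+1/2}$. Hence $q\le D_j\le q^{4\sigma+1}$ on those levels, and

$$
\frac{MD_j^{1-2\sigma}}{q^2\alpha_j^3}\le Cq^{2\sigma-3/2-3\eta}D_j^{1-2\sigma+3\eta}.
$$

The right side is a power of $D_j$, so it is largest at an endpoint of this range. The endpoint values are $Cq^{-1/2}$ and

$$
Cq^{-8(\sigma-1/4)^2+12\sigma\eta}=Cq^{-2(\sigma-1/4)^2}.
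$$

Thus $\Theta\le C$, and the total error is $O(E)$. The weights (3.1) do not involve $M$ in this case.

*Step 4: summation for $\sigma\le1/4$.* Put $w=qE$, so that $w_j\le w$, and let $S=\sum_{j>k}w_j^{1/3}$.

On the fine levels, $w_j$ decreases geometrically. On the coarse levels it increases geometrically if $\sigma<1/4$. If $\sigma=1/4$, there are at most $C\ell$ coarse levels. In both cases $S\le C\ell w^{1/3}$. Consequently

$$
\sum_j\frac{w_j}{\alpha_j}\le S^2w^{1/3}\le C\ell^2w,\qquad\Big(\sum_j\frac{w_j^2}{\alpha_j^4}\Big)^{1/2}\le S^{5/2}w^{1/6}\le C\ell^{5/2}w.
$$

If coarse levels exist, then $w=M^{2-4\sigma}\ge M$. Hence

$$
\Theta=\max_{j\text{ coarse}}\frac{\sqrt{D_j}\,S^3}{q^2}\le\frac{CM\ell^3w}{q^2}\le C\ell^3E^2\le C.
$$

Substitution in (A.5) and (A.6) completes the proof. ∎

We now turn to the lower bounds. For $0<\beta\le1$, a *$(J,\beta)$-family* consists of probability densities $f_\xi$, $\xi\in\{-1,1\}^J$, and a partition $\{A_i^+,A_i^-\}_{i\le J}$ of $\Omega$ with two properties.

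- The targets $\pi_\xi=\pi_{f_\xi}$ satisfy $\pi_\xi(A_i^\pm)=(1\pm\beta\xi_i)/(2J)$.
- Every point of $A_i^+\cup A_i^-$ has a neighborhood on which $f_\xi$ depends on $\xi$ only through $\xi_i$.

**Lemma A.3.** Let $M\ge2$ and $J\ge2K$, and put $M_J=\min\{M^2,M\sqrt J\}$. Suppose that a construction with budget $K$, possibly using derivatives, has batch error at most $\varepsilon$ on a $(J,\beta)$-family. With an absolute constant $c>0$, the following hold.

(i) $\varepsilon\ge c\min\{1,M_J\beta^2/J\}$.

(ii) If $M\beta^2\ge1024$, then $\varepsilon\ge c\min\{1,M_J\beta^2/K\}$.

(iii) If the construction is deterministic, then $\varepsilon\ge1-32/(M\beta^2)$.

*Proof.* Draw $\xi$ uniformly. When a point of $A_i^+\cup A_i^-$ is queried, reveal $\xi_i$. This determines the value and all derivatives at that point. Let $S$ be the set of revealed indices, so $|S|\le K$. Given the internal randomness and the revealed signs, $Q$ is fixed and the other signs are independent and uniform.

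Put $y_i=Q(A_i^+)-Q(A_i^-)$ and $v_i=y_i-\beta\xi_i/J$. Then

$$
|v|^2\le2\sum_{i,\pm}\big(Q(A_i^\pm)-\pi_\xi(A_i^\pm)\big)^2.
$$

Apply Theorem 2.3 to the $2J$ sets for each $\xi$, and average over $\xi$. This gives

$$
\varepsilon\ge c\,\mathbb E\min\{1,M_J|v|^2\}.\tag{A.7}
$$

By conditional symmetry, $\sum_{i\notin S}\xi_iy_i\le0$ with probability at least $1/2$. On that event,

$$
\sum_{i\notin S}\xi_iv_i\le-\beta\,\frac{J-K}J\le-\frac\beta2.\tag{A.8}
$$

Cauchy–Schwarz then gives $|v|^2\ge\beta^2/(4J)$, and (A.7) proves (i).

For (ii) we may assume $\varepsilon\le1/8$. Let $\varphi=\sum_i\xi_i(\mathbf 1_{A_i^+}-\mathbf 1_{A_i^-})$. Then

$$
\int\varphi\,d\pi_\xi=\beta,\qquad\int\varphi\,dQ=\beta+\sum_i\xi_iv_i.
$$

Consider the event that the average of $\varphi$ over $M$ points differs from $\beta$ by more than $\beta/8$. By Chebyshev's inequality, its probability under $\pi_\xi^{\otimes M}$ is at most $64/(M\beta^2)\le1/16$. Its probability under $Q^{\otimes M}$ is at least $15/16$ whenever $|\sum_i\xi_iv_i|>\beta/4$. Therefore

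$$
\mathbb P\Big(\Big|\sum_i\xi_iv_i\Big|>\frac\beta4\Big)\le\frac{16}{15}\Big(\varepsilon+\frac1{16}\Big)\le\frac15.
$$

Together with (A.8), this shows that $\sum_{i\in S}\xi_iv_i\ge\beta/4$ with probability at least $3/10$. In that case $|v|^2\ge\beta^2/(16K)$, and (A.7) proves (ii).

For (iii), choose $\xi$ for which (A.8) holds. Restrict the sum defining $\varphi$ to $i\notin S$. The resulting function is bounded by one, and its means under $Q$ and $\pi_\xi$ differ by at least $\beta/2$. Compare its sample average with the midpoint of the two means. By Chebyshev's inequality, each of the two error probabilities is at most $16/(M\beta^2)$. ∎

#### Proof of Theorem 4.2

The upper bound follows from Lemma 3.1 and Theorem 4.1.

For the lower bound, fix a nonzero $\psi\in C_c^\infty((0,1)^n)$ that is odd under $z_1\mapsto1-z_1$ and nonnegative for $z_1<1/2$. For $J=m^n$ put

$$
f_\xi(z)=1+\kappa m^{-s}\sum_{i\in\{0,\dots,m-1\}^n}\xi_i\,\psi(mz-i).\tag{A.9}
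$$

Then $\int f_\xi=1$, and $\|f_\xi-1\|_{C^s}\le C\kappa$ uniformly in $m$ and $\xi$. Multiplication is continuous in $C^s$. For small $\kappa$, the power series of the square root therefore gives $\|\sqrt{f_\xi}\|_{C^s}\le1+C\kappa\le L$.

Let $A_i^+$ and $A_i^-$ be the lower and upper halves of the $i$-th cube in the first coordinate. We obtain a $(J,\beta)$-family in $\mathcal F(C^s)$ with $\beta=\kappa J^{-\sigma}\int|\psi|$.

Choose the smallest $m$ with $J\ge2K$, so that $J\asymp K$. Lemma A.3(i) gives

$$
\operatorname{err}(K,M)\ge c\min\big\{1,\ K^{-1-2\sigma}\min\{M^2,M\sqrt K\}\big\}.
$$

This is the required bound if $M^2\le K$ or $\sigma\ge1/4$.

If $M^2>K$ and $\sigma<1/4$, choose instead the smallest $m$ with $J\ge2M^2$. Then $M_J=M^2$ and $\beta\asymp M^{-2\sigma}$. For $K\ge K_0$,

$$
M\beta^2\ge cK^{(1-4\sigma)/2}\ge1024.
$$

Lemma A.3(ii) gives the lower bound $c\min\{1,M^{2-4\sigma}/K\}$. ∎

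#### Proof of Corollary 4.3

Part (a) follows by solving the inequalities of Theorem 4.2 for $M$, with $\varepsilon$ smaller than the constant $c$ there.

For (b), take any map that pushes $\mu_\varGamma$ to $Q=g_*^2\,dz$, with $g_*$ normalized as in Section 3.2. Such a map exists because $\mu_\varGamma$ has no atoms. Since $|g-g_*|\le\tau$ and $\|g_*\|_2=1$,

$$
\big\|\,|g_*|-g/\|g\|_2\,\big\|_2\le2\tau.
$$

Tensorization of the Hellinger distance bounds the batch error by $2\tau\sqrt M\le C\sqrt MK^{-\sigma}$. Conversely, Lemma A.3(iii), applied to (A.9) with $2K\le J\le CK$, forces $M\le CK^{2\sigma}$.

For (c), Lemma 3.1 and Theorem 4.1 give $M_\varepsilon(K)\ge c_\sigma K^{2\sigma+1/2}$ for every $\sigma\in(1/4,s)$. For the converse, take the one-dimensional family (A.9) and regard its members as functions of $z_1$ on $[0,1]^n$. For small $\kappa$ they lie in $\mathcal F(C^s_{\rm mix})$, and $\beta\asymp J^{-s}$. Lemma A.3(i) with $J=2K$ gives $M_\varepsilon(K)\le CK^{2s+1/2}$. ∎

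#### Proof of Theorem 4.4

*Upper bound.* Draw $K$ standard Gaussian points and accept each with probability $e^{-\Phi-\theta}\ge e^{-1}$. The number $N$ of accepted points is binomial. Given $N$, these points are independent target samples. Return the reflector for their empirical measure, or any reflector if $N=0$. By Proposition 2.1, the batch error is at most

$$
\mathbb E\min\Big\{1,\frac{M^2}{2N}\Big\}\le M^2\,\mathbb E\frac1{N+1}\le\frac{3M^2}K.
$$

*A nearly Gaussian family.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes near zero and equals one outside $(-1,1)$. Since $1-\chi$ is nonnegative and has a bounded second derivative, Taylor's theorem gives $(\chi')^2\le C(1-\chi)$. For $2\le m\le n$, put

$$
\psi(z)=\prod_{i=1}^m\chi_i,\qquad\chi_i=\chi(mz_i).
$$

Then

$$
|\nabla\psi|^2\le Cm^2\sum_i(1-\chi_i)\prod_{l\ne i}\chi_l\le Cm^2,
$$

$$
\sum_{i\ne l}(\partial_i\partial_l\psi)^2\le Cm^4\sum_{i<l}(1-\chi_i)(1-\chi_l)\prod_{r\ne i,l}\chi_r\le Cm^4.
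$$

The two sums in the middle are at most one. Indeed, they are the probabilities of exactly one and exactly two failures in independent trials with success probabilities $\chi_i$. Each diagonal entry of $\nabla^2\psi$ is $O(m^2)$. Hence $\|\nabla^2\psi\|_{\rm op}\le Cm^2$.

Let $i(z)$ index the sign pattern of $(z_2,\dots,z_m)$, and put $J=2^{m-1}$. Define

$$
f_\xi(z)=\big(1+\kappa m^{-2}\,\xi_{i(z)}\operatorname{sign}(z_1)\,\psi(z)\big)\gamma_n(z).
$$

These probability densities are smooth, because $\psi$ vanishes near the hyperplanes where the signs change. The derivative bounds show that they belong to $\mathcal G_n$ for a small $\kappa$ depending only on $\theta$.

Take $A_i^\pm$ to be the orthants in the first $m$ coordinates with pattern $i$ and $\pm z_1>0$, assigning their boundaries arbitrarily. This is a $(J,\beta)$-family with $\beta=\kappa m^{-2}\int\psi\gamma_n$. A union bound gives

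$$
\int\psi\gamma_n\ge1-m\cdot\frac{\sqrt{2/\pi}}m>\frac15.
$$

Thus $\beta\asymp m^{-2}$.

*Lower bound.* By monotonicity in $M$, it suffices to treat $M\le\lceil\sqrt K\log^2K\rceil$. Let $J=2^{m-1}$ be the smallest power of two with $J\ge2\max\{K,M^2\}$. For large $K$ we have $m\le2\log_2K\le n$. Moreover, $\beta\asymp\log^{-2}K$ and $M_J=M^2$.

If $M^2\le K$, then $J\le4K$ and we apply Lemma A.3(i). Otherwise $M\beta^2\ge c\sqrt K/\log^4K\ge1024$, and we apply Lemma A.3(ii). In both cases,

$$
\operatorname{err}(K,M)\ge c\min\Big\{1,\frac{M^2}{K\log^4K}\Big\}.\qquad∎
$$
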